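# An FPT $(\sqrt{3/2}+\epsilon)$-approximation for hard-capacitated Euclidean clustering, with matching W[1]-hardness for $k$-center

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hard-capacitated clustering, $n$ points of $\mathbb R^d$ must be split into $k$ clusters of bounded size, with centers anywhere in $\mathbb R^d$, so as to minimize the $\ell_z$-norm of the point-to-center distances. For fixed $z$, which includes $k$-means, FPT($k$) approximation schemes are known. For $k$-center ($z=\infty$), the best FPT ratio known to us is $2$. We give a deterministic $(\sqrt{3/2}+\epsilon)$-approximation for all $z\in[1,\infty]$ in time $2^{\mathrm{poly}(k/\epsilon)}n^{O(1)}d$. It allows nonuniform capacities and violates no constraint. When $d$ is part of the input, we prove that ratio $\sqrt{3/2}-\epsilon$ is W[1]-hard for $k$-center and for every $z=\Omega(\log n)$, even with equal capacities. For $z=o(\log n)$ we give a randomized FPT approximation scheme.

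**Keywords:** FPT approximation, capacitated clustering, $k$-center, hardness of approximation.

## 1. Introduction

Given $n$ points in $\mathbb R^d$ and an integer $k$, center-based clustering asks for $k$ centers that minimize a norm of the point-to-center distances. The norms $\ell_1$, $\ell_2$ and $\ell_\infty$ give $k$-median, $k$-means and $k$-center. In high dimension, $k$-means is APX-hard [2]. If the running time may depend exponentially on $k$, however, all three problems have approximation schemes [3, 4, 5], and so does every monotone norm [6]. Without capacities, the choice of norm does not affect the best FPT ratio.

Capacities prevent points from simply joining their nearest center. Inspired by Adamczyk et al. [7], Xu, Möhring, Xu, Zhang and Zou [1] gave an FPT $(69+\epsilon)$-approximation for the sum of squared distances under a uniform hard capacity. They compute a small representing set, enumerate centers in it, and assign the points by linear programming. They suggest two further directions: arbitrary powers of Euclidean distances, and nonuniform capacities.

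For a fixed power, FPT approximation schemes are known by sampling and by coresets [8, 9, 10, 11]. Their running times grow with the power, because a few points that no sample sees can come to determine the cost. For capacitated $k$-center, Goyal and Jaiswal [12] give an FPT $2$-approximation when centers may coincide. Dai, Li and Peng [13] obtain $3+\epsilon$ for monotone symmetric norms. Both results hold in general metrics, and we know of no better FPT ratio for high-dimensional Euclidean $k$-center with exact capacities. Guessing the core-sets of [4] gives $1+\epsilon$, but takes time $n^{O(k/\epsilon)}$. Feldmann and Vu [14] show that an FPT approximation scheme is W[1]-hard in graphs of low highway dimension. Their result does not cover Euclidean space.

**Our contribution.** We determine the best FPT ratio for Euclidean capacitated $k$-center, assuming $\mathrm{FPT}\ne\mathrm{W}[1]$, and we locate the power at which approximation schemes cease to exist. Centers are unrestricted, and all ratios refer to the norm itself rather than to its $z$-th power.

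1. For every $z\in[1,\infty]$, ratio $\sqrt{3/2}+\epsilon$ is achievable in deterministic time $2^{\mathrm{poly}(k/\epsilon)}n^{O(1)}d$. Each cluster may have its own lower and upper size bounds. The same ratio holds for every monotone symmetric norm, with $n^{O(1/\epsilon)}$ in place of $n^{O(1)}$ (Theorem 11).
2. Ratio $1+\epsilon$ is achievable in randomized time $(k/\epsilon^z)^{O(k/\epsilon^2)}n^{O(1)}d$, which is FPT for $z=o(\log n)$ (Theorem 12). This part adapts known sampling arguments.
3. For $z=\Omega(\log n)$, including $z=\infty$, ratio $\sqrt{3/2}-\epsilon$ is W[1]-hard in unbounded dimension, even if every capacity equals $n/k$ (Theorem 14).

The main new step deals with points too rare to be sampled. We make no attempt to find the optimal center that serves them. Instead, we find two orthogonal displacements of an approximate center, each of which reaches almost as many equivalent points. Their midpoint reaches both groups at a loss of $\sqrt{3/2}$, and the surplus lets us restore every cluster size exactly.

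Section 2 describes the algorithm. Section 3 analyzes its running time and performance, and then proves the other two results.

## 2. FPT Algorithm

The input is a multiset $X$ of $n\ge2$ points in $\mathbb R^d$ and integers $0\le l_i\le u_i$ for $i\in[k]$. A *solution* consists of centers $o_1,\dots,o_k\in\mathbb R^d$ and an assignment $\sigma:X\to[k]$. It is *feasible* if $l_i\le|\sigma^{-1}(i)|\le u_i$ for all $i$. Its distance vector is $r_x=\|x-o_{\sigma(x)}\|$, and its cost is $F(r)$ for a monotone symmetric norm $F$ given by a value oracle.

Running times count operations on real numbers. We write $\rho=\sqrt{3/2}$ and assume that $1/\epsilon\ge4$ is an integer. We prove bounds with error $O(\epsilon)$ and rescale $\epsilon$ in the theorems.

For a nonnegative vector $r$, let $T_q(r)$ be the sum of its $q$ largest entries. Write $r'\preceq r$ if $T_q(r')\le T_q(r)$ for all $q$. By Ky Fan's dominance principle [15], this implies $F(r')\le F(r)$ for every monotone symmetric norm $F$. Each $T_q$ is such a norm, so averaging entries within groups does not increase it.

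It suffices to find the centers. The first part of the next lemma is standard, and the second uses techniques from [16, 17].

**Lemma 1.** *Given the centers, an optimal feasible assignment for $\ell_z$ can be found in polynomial time. For general $F$, a $(1+O(\epsilon))$-approximate one can be found in time $2^{\mathrm{poly}(k/\epsilon)}n^{O(1/\epsilon)}d$.*

*Proof.* For finite $z$, use minimum-cost flow. For $z=\infty$, solve a flow problem for each possible radius.

For general $F$, guess the longest connection $\delta$ of an optimal assignment and forbid longer ones. If $\delta=0$, a flow suffices. Otherwise round distances up to the values $\delta(1+\epsilon)^{-j}$, where $0\le j\le J=\lceil\log_{1+\epsilon}(n/\epsilon)\rceil$. This raises the optimum by a factor of at most $1+2\epsilon$.

Points with equal rounded distances to all centers are interchangeable. We can therefore fix the $\min\{n,k/\epsilon\}$ longest connections with $(k(J+2)^k)^{k/\epsilon}$ guesses. Let $n_j$ count the remaining connections of rounded length at least $\delta(1+\epsilon)^{-j}$. Guess this monotone sequence with its nonzero terms rounded up to powers of $1+\epsilon$. There are $2^{O(J)}$ choices.

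By linear programming, find a fractional assignment of the remaining points that obeys these upper bounds and the size bounds. The sets of connections at a given point form one laminar family. The sets of connections to a given center that have at least a given length form another. By total unimodularity, we can find an integral assignment that rounds the total on each of these sets up or down. It is feasible.

If $n_j=0$, the number of connections of length at least $\delta(1+\epsilon)^{-j}$ equals that in the optimum. Otherwise it is at most
$$k/\epsilon+(1+\epsilon)n_j+k=(1+\epsilon)(k/\epsilon+n_j),$$
while the optimum has $k/\epsilon+n_j$. The claim follows from $T_q(r)=\int_0^\infty\min\{q,|\{x:r_x\ge t\}|\}\,dt$. ∎

We begin with a *representing set* $S\subseteq X$. The algorithm of [18] finds, in polynomial time, a $3$-approximation for $k$-center with a given number of outliers and centers among the input points. Run it with $2^b-1$ outliers for each $0\le b\le\log_2n$, and let $S$ be the union of the centers. Then $|S|=O(k\log n)$. Put $s_x=\operatorname{dist}(x,S)$.

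For the analysis, fix an arbitrary *reference solution* $(o,\sigma)$, with clusters $O_i$ and distance vector $r$. We may assume $o_i\in\operatorname{conv}O_i$, since projecting onto the convex hull increases no distance. If $O_i$ is empty, take $o_i\in S$.

**Lemma 2.** *We have $s\preceq12r$. Moreover, without knowing the reference solution, we can list $n^2(2k\log_2 n)^{O(k)}$ starts $(c,R)\in S^k\times(0,\infty)^k$ such that, if $r\neq0$, one of them satisfies*
$$\|o_i-c_i\|\le R_i\ \text{ for all }i,\qquad \bar R\preceq28r,\quad\text{where }\bar R_x=R_{\sigma(x)}.\tag{1}$$

*Proof.* Let $r_{(j)}$ be the $j$-th largest entry of $r$. All but $2^b-1$ points lie in $k$ balls of radius $2r_{(2^b)}$ centered at input points. Hence $s_{(2^b)}\le6r_{(2^b)}$. It follows that $s_{(j)}\le6r_{(\lceil j/2\rceil)}$ for all $j$, which gives $s\preceq12r$.

Let $\Delta>0$ be the largest diameter of a reference cluster. It is one of $n^2$ distances, and $\Delta/2\le r_{(1)}\le\Delta$. Let $c_i$ be a point of $S$ nearest to $o_i$. Let $R_i$ be the least number $2^j\Delta/n$, with integer $j\ge0$, that is at least $\|o_i-c_i\|$.

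For nonempty $O_i$, the distance $\|o_i-c_i\|$ is at most the average of $r_x+s_x$ over $O_i$, which is at most $7\Delta$. So each $R_i$ has $O(\log n)$ possible values, and
$$T_q(\bar R)\le\Delta+2T_q(r+s)\le28T_q(r).\qquad∎$$

If $r=0$, then $s=0$ and the reference centers already lie in $S$. We assume $r\ne0$ from now on.

The algorithm improves $c$ by small steps, as in [4]. For a unit vector $f$ and $\lambda>0$,
$$\langle f,o_i-c_i\rangle\ge\lambda\quad\Longrightarrow\quad\|o_i-c_i-\lambda f\|^2\le\|o_i-c_i\|^2-\lambda^2.\tag{2}$$
At each stage it also guesses an estimate $a_i\in\{0,\epsilon R_i,\dots,R_i\}$ of $\|o_i-c_i\|$. Define
$$D_i(x)=\sqrt{\|x-c_i\|^2+a_i^2},\qquad \nu_x=\min_j\|x-c_j\|.$$
Thus $D_i(x)$ estimates $\|x-o_i\|$ when $x-c_i$ is orthogonal to $o_i-c_i$. The points of $O_i$ for which this estimate is too large will turn out to lie in
$$Y_i=\{x\in X:\ \|x-c_i\|\le3R_i/\epsilon,\ \ \nu_x\ge\epsilon R_i/4\}.$$

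Let $t_j(x)$ be $D_j(x)$ rounded up to a power of $1+\epsilon$, with $0$ left unchanged. The *type* of $x$ is $(t_1(x),\dots,t_k(x))$. The *bins available to* $x$ are the $k$ pairs $(j,t_j(x))$.

On $Y_i$, each $D_j$ is at least $\epsilon R_i/4$ and varies by at most $6R_i/\epsilon$. So at most $B=O(k/\epsilon^2)$ bins are available to points of $Y_i$.

The next lemma groups the points into cells within which they are interchangeable. Describing an assignment by pairwise thresholds is an idea also used in [19].

**Lemma 3.** *Given $c,a,R$, we can list for each $i$ a family $\mathcal P_i$ of $2^{\mathrm{poly}(k/\epsilon)}$ partitions of $Y_i$, each with at most $B^2+B+1$ parts, such that the following holds. For every placement of a subset $X_0\subseteq X$ into available bins, there are a placement $\pi$ of $X_0$ with the same number of points in each bin, and a partition of $X$ into cells, such that:*

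1. *for $x\in X_0$, the bin $\pi(x)$ is available to every point in the cell of $x$;*
2. *the cells induce on each $Y_i$ a partition in $\mathcal P_i$.*

*Proof.* Order the types and the bins lexicographically. Among placements into available bins with the given counts, choose $\pi$ to maximize
$$\sum_{x\in X_0}\operatorname{rank}(\operatorname{type}x)\operatorname{rank}(\pi(x)).$$
For bins $\alpha<\beta$, let $\theta(\alpha,\beta)$ be the largest type of a point placed in $\alpha$ to which $\beta$ is available, or $-\infty$ if there is none. A point placed in $\beta$ to which $\alpha$ is available has type at least $\theta(\alpha,\beta)$, since otherwise a swap increases the sum.

Call a type *critical* if it equals $\theta(\alpha,\beta)$ for two of its own bins. The points of each critical type form a cell. For any other point $x$ and two of its bins $\alpha<\beta$, say that $\alpha$ beats $\beta$ if $\operatorname{type}x<\theta(\alpha,\beta)$, and that $\beta$ beats $\alpha$ otherwise. Put $x$ in the cell $W_\alpha$ if $\alpha$ beats all its other bins. If it has no such bin, put it in one additional cell.

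A noncritical $x\in X_0$ lies in $W_{\pi(x)}$, which proves the first property. At most $B^k$ types occur in $Y_i$. The partition of $Y_i$ is determined by the positions of at most $B^2$ thresholds relative to these types. We list all $(2B^k+1)^{B^2}$ possibilities. Each has at most $B^2+B+1$ parts. ∎

The following lemma keeps the exponent of $n$ independent of $\epsilon$.

**Lemma 4.** *From a set $Q$ of at most $n$ vectors we can compute a set $\mathcal W(Q)\subseteq\operatorname{span}Q$ of $O(n^{17})$ vectors, each of norm $0$ or $1$, with the following property. For every $Q'\subseteq Q$ and every unit vector $e$, some $w\in\mathcal W(Q)$ satisfies*
$$\langle y,w\rangle\ge2\langle y,e\rangle-\|y\|\qquad\text{for all }y\in Q'.$$

*Proof.* Discard zero vectors and normalize the others. Let $\mathcal W(Q)$ contain $0$ and all vectors obtained from a member of $Q$ by at most $16$ updates $w\leftarrow(3w+y)/\|3w+y\|$ with $y\in Q$.

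Write $\delta_y=1-\langle y,e\rangle$. We need $\langle y,w\rangle\ge1-2\delta_y$ on $Q'$. If all $\delta_y\ge1/2$, take $w=0$. Otherwise start with the $w\in Q'$ that has the smallest value $\delta_0<1/2$. If $\delta_0=0$, then $w=e$ and we are done.

While some $y\in Q'$ violates its inequality, update $w$ with it. Such a $y$ has $\delta_y<1$, and
$$\|3w+y\|^2<16-12\delta_y\le(4-\tfrac32\delta_y)^2.$$
As long as $\delta_w\le1/2$, we have $\langle3w+y,e\rangle=4-3\delta_w-\delta_y>0$. So the new vector $w'$ satisfies $\delta_{w'}\le(6\delta_w-\delta_y)/(8-3\delta_y)$, and
$$\delta_w-\delta_{w'}\ge\frac{2\delta_w(1-\delta_y)+\delta_y(1-\delta_w)}{8-3\delta_y}\ge\frac{\delta_0}{16}.$$
Since $\delta_w$ starts at $\delta_0$ and stays nonnegative, there are at most $16$ updates. ∎

**Definition 5.** Put $\gamma_i=\epsilon^2R_i$. Given a partition in $\mathcal P_i$, split its parts by the value of $\lfloor\|x-c_i\|^2/(\epsilon R_i)^2\rfloor$. The resulting sets are the *pieces* of $i$. A *request* is a triple $(i,U,g)$, where $U$ is a piece of $i$ and $g$ is a multiple of $\gamma_i$ in $[0,6R_i/\epsilon]$.

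A *guess* consists of the numbers $a_i$, one partition from each $\mathcal P_i$, and a number $\hat m(i,U,g)\le n$ for each request. Each $\hat m$ is $0$ or has the form $\lceil1.2^j\rceil$ with integer $j\ge0$.

A vector $w$ is an *option* for $i$ if there are disjoint sets $A(U,g)\subseteq U$, one for each request $(i,U,g)$ with $g>0$, such that
$$|A(U,g)|=\hat m(i,U,g),\qquad\langle p-c_i,w\rangle\ge g\ \text{ for all }p\in A(U,g).$$

Whether $w$ is an option can be tested by sorting each piece. Let $\Gamma=\mathrm{poly}(k/\epsilon)$ be a positive integer that bounds the total number of requests, and set
$$\Lambda=\frac9{\epsilon^6},\quad M=11k\Lambda\Gamma,\quad\kappa=\Big(\frac{\epsilon^4}{144M}\Big)^2,\quad N=k+\frac\Gamma\kappa+M,\quad\eta=\frac{\epsilon^3}6,\quad\mu=\frac{\epsilon\eta}N.$$

The algorithm builds a linear subspace $V_i$ for each $i$ with $a_i>0$. When $i$ is clear, $x^\perp$ denotes the component of $x-c_i$ orthogonal to the current $V_i$. Step 1(b) is a greedy form of the column selection in [20].

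> **Algorithm 1.** Initialize $\mathcal L=S^k$. For each start $(c,R)$, run Search$(c,0)$ with these $R_i$. Apply Lemma 1 to every tuple in $\mathcal L$ and return the best solution.
>
> **Search**$(c,\mathit{depth})$. For every guess, do the following.
>
> 1. For each $i$ with $a_i>0$:
>    - (a) Set $V_i=\operatorname{span}\{c_j-c_i:j\in[k]\}$.
>    - (b) For each piece $U$ of $i$: while some $p\in U$ has $p^\perp\ne0$ and $\sum_{x\in U}\langle x^\perp,p^\perp\rangle^2\ge\kappa|U|(3R_i/\epsilon)^2\|p^\perp\|^2$, add $p^\perp$ to $V_i$.
>    - (c) For $v=1,\dots,M$: find an option $w_{i,v}\in\mathcal W(\{x^\perp:x\in X\})$ and add it to $V_i$. If there is none, leave this loop.
> 2. If no loop was left early, add to $\mathcal L$ every tuple $c'$ of the form $c'_i=c_i+\frac{a_i}2(w_{i,v_i}+w_{i,v'_i})$ with $v_i\ne v'_i$. Here $c'_i=c_i$ if $a_i=0$.
> 3. If $\mathit{depth}<k/\mu^2$: for each $i$ with $a_i>0$, fix an orthonormal basis of $V_i$. For each basis vector $f$ and each sign, call Search at depth $\mathit{depth}+1$ with $c_i$ replaced by $c_i\pm\mu R_if$.

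The list $\mathcal L$ depends neither on the norm nor on the size bounds.

## 3. Analysis

### 3.1 Running-time Analysis

**Lemma 6.** *The list $\mathcal L$ has $2^{\mathrm{poly}(k/\epsilon)}n^{O(1)}$ members and is built in time $2^{\mathrm{poly}(k/\epsilon)}n^{O(1)}d$. Always $\dim V_i\le N$.*

*Proof.* In Step 1(b), the sum $\sum_{x\in U}\|x^\perp\|^2$ starts at no more than $|U|(3R_i/\epsilon)^2$. Each addition reduces it by at least $\kappa$ times this bound. So each piece contributes at most $1/\kappa$ dimensions, and $\dim V_i\le N$.

A call considers at most $(2+\log n)^{\mathrm{poly}(k/\epsilon)}$ guesses. For each one, Step 1 takes polynomial time, Step 2 produces at most $M^{2k}$ tuples, and Step 3 makes at most $2kN$ calls. The recursion has depth $\mathrm{poly}(k/\epsilon)$. The lemma now follows from the number of starts and the inequality $(2+\log n)^A\le A^{O(A)}n$ for $A\ge2$. ∎

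### 3.2 Performance Analysis

Fix a start satisfying (1), and consider a call with $\|o_i-c_i\|\le R_i$ for all $i$. We first define its *correct guess*.

Let $a_i$ be $\|o_i-c_i\|$ rounded down to a multiple of $\epsilon R_i$. Let $e_i$ be the unit vector in direction $o_i-c_i$, chosen arbitrarily if $o_i=c_i$. For $x\in O_i$, put
$$\tilde r_x=\|x-c_i-a_ie_i\|,\qquad h_x=\langle x-c_i,e_i\rangle.$$
Then
$$\tilde r_x\le r_x+\epsilon R_i,\qquad D_i(x)^2-\tilde r_x^2=2a_ih_x.\tag{3}$$
Call $x\in O_i$ *special* if $D_i(x)>(1+\epsilon)\tilde r_x+\epsilon R_i$, and *ordinary* otherwise. If $a_i=0$, all of $O_i$ is ordinary.

Place each ordinary $x\in O_i$ in the bin $(i,t_i(x))$ and apply Lemma 3. This gives a placement $\pi$, the cells, and the partitions of the correct guess. For special $x\in O_i$, define
$$g_x=\gamma_i\max\{0,\ \lfloor(2h_x-\nu_x)/\gamma_i\rfloor-1\}.$$
Thus
$$g_x\ge2h_x-\nu_x-2\gamma_i,\qquad\text{and}\qquad g_x\le2h_x-\nu_x-\gamma_i\ \text{ if }g_x>0.\tag{4}$$
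Let $m(i,U,g)$ count the special points $x\in O_i\cap U$ with $g_x=g$. The correct $\hat m$ is the largest permitted value not exceeding $m$, so $\hat m\le m\le1.2\hat m$.

Such a call is *stable* if, for its correct guess and every $i$ with $a_i>0$, the projection of $e_i$ onto the final $V_i$ has norm at most $\eta$.

**Lemma 7.** *Some call is stable.*

*Proof.* If a call is not stable, then for some $i$ with $a_i>0$, a signed basis vector $f$ of $V_i$ has $\langle f,e_i\rangle\ge\eta/N$. Since $\|o_i-c_i\|\ge\epsilon R_i$, we get $\langle f,o_i-c_i\rangle\ge\mu R_i$. By (2), the corresponding step reduces $\sum_i\|o_i-c_i\|^2/R_i^2$ by at least $\mu^2$ and increases no term. This sum is initially at most $k$, so a stable call is reached within the depth limit. ∎

Fix a stable call and its correct guess.

**Lemma 8.** *Let $a_i>0$. The special points of $O_i$ lie in $Y_i$, and at most $|U|/M$ of them lie in any piece $U$ of $i$. Moreover, Step 1(c) finds $M$ pairwise orthogonal options for $i$.*

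*Proof.* We drop the index $i$. Let $x$ be special and write $D=D_i(x)$. Since $h_x\le D$, equation (3) gives
$$\epsilon\tilde r_x<D-\tilde r_x=\frac{2ah_x}{D+\tilde r_x}\le2R.$$
Hence $\|x-c\|\le\tilde r_x+a\le3R/\epsilon$. Also $2ah_x=(D-\tilde r_x)(D+\tilde r_x)\ge\epsilon Ra$, so $h_x\ge\epsilon R/2$.

At any time after Step 1(a), the space $V$ contains all $c_j-c_i$, and the projection of $e$ onto $V$ has norm at most $\eta$. Therefore
$$\nu_x\ge\|x^\perp\|\ge\langle x^\perp,e\rangle\ge h_x-3\eta R/\epsilon=h_x-\gamma/2\ge\epsilon R/4.\tag{5}$$
In particular, $x\in Y_i$.

When Step 1(b) finishes with $U$, the matrix $\sum_{x\in U}x^\perp(x^\perp)^{\mathsf T}$ has squared Frobenius norm
$$\sum_{x,p\in U}\langle x^\perp,p^\perp\rangle^2\le\kappa|U|^2(3R/\epsilon)^4.$$
At that time, therefore, $\sum_{x\in U}\langle x^\perp,e\rangle^2\le\sqrt\kappa\,|U|(3R/\epsilon)^2$. By (5), at most $144\sqrt\kappa\,|U|/\epsilon^4=|U|/M$ special points of $O_i$ lie in $U$.

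In any iteration of Step 1(c), apply Lemma 4 to $e$ and the current vectors $x^\perp$ of the special points of $O_i$. By (5), it gives a vector $w\perp V$ such that, for all these points,
$$\langle x-c,w\rangle=\langle x^\perp,w\rangle\ge2h_x-\gamma-\nu_x.$$
By (4) and $\hat m\le m$, the special points themselves show that $w$ is an option. So the iteration succeeds. Whichever option it selects is orthogonal to the current $V$, and hence to the earlier options. ∎

The options found need not resemble $e_i$, and each is only guaranteed to serve $\hat m$ points of a request. The next lemma shows that two of them together are enough.

**Lemma 9.** *There are a tuple $c'$ produced in Step 2 and an injection $\varphi$ from the special points into $X$ such that, for each special $x\in O_i$, the point $\varphi(x)$ lies in the same piece of $i$ as $x$, and*
$$\|\varphi(x)-c'_i\|\le\rho\max\{\tilde r_x,\nu_x\}+3\epsilon R_i.$$

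*Proof.* Let $A_{i,v}(U,g)$ be the sets showing that $w_{i,v}$ is an option. Say that $p\in Y_i$ *sees* $w_{i,v}$ if $|\langle p-c_i,w_{i,v}\rangle|\ge\gamma_i$. Every point of $A_{i,v}(U,g)$ sees $w_{i,v}$. By Bessel's inequality, a point sees at most $(3R_i/\epsilon)^2/\gamma_i^2=\Lambda$ options of $i$.

Independently for each $i$ with $a_i>0$, choose a uniformly random ordered pair $v\ne v'$. Give each request $(i,U,g)$ a *pool* of $2\hat m(i,U,g)$ entries as follows.

- If $g>0$, the pool lists $A_{i,v}(U,g)$ and $A_{i,v'}(U,g)$. An entry from one option is *spoiled* if it sees the other option.
- If $g=0$, the pool is an independent, uniformly random subset of $U$ of size $2\hat m\le2|U|/M$. An entry is spoiled if it sees either chosen option.

An entry is also spoiled if its point occurs in a pool of another cluster.

All unspoiled entries are distinct points. Across clusters this holds by definition. Within a cluster, an unspoiled entry sees only $w_{i,v}$, only $w_{i,v'}$, or neither, according to where it came from. The sets of each of these three kinds are disjoint.

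A fixed point occurs in a pool of a given cluster with probability at most $(2\Lambda+2)/M$. Condition on the choice that produced an entry. The entry is then spoiled within its own cluster with probability at most $\max\{\Lambda/(M-1),2\Lambda/M\}=2\Lambda/M$. Hence the expected spoiled fraction of a nonempty pool is at most $4k\Lambda/M$.

By Markov's inequality, this fraction exceeds $0.4$ with probability at most $10k\Lambda/M<1/\Gamma$. So for some outcome, every pool has at least $1.2\hat m\ge m$ unspoiled entries. Fix this outcome and its tuple $c'$. Map the special points of each request injectively to unspoiled entries of its pool.

Let $p=\varphi(x)$ with $x\in O_i$, drop the index $i$, and let $w,w'$ be the chosen options. Since $p$ is unspoiled, (4) gives
$$\langle p-c,w+w'\rangle\ge g_x-2\gamma\ge2h_x-\nu_x-4\gamma.$$
Since $p$ and $x$ share a piece, (3) gives
$$\|p-c\|^2\le\|x-c\|^2+\epsilon^2R^2=\tilde r_x^2+2ah_x-a^2+\epsilon^2R^2.$$
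Orthogonality gives $\|c'-c\|^2\le a^2/2$. Combining these bounds,
$$\begin{aligned}\|p-c'\|^2&=\|p-c\|^2-a\langle p-c,w+w'\rangle+\|c'-c\|^2\\&\le\tilde r_x^2+a\nu_x-\tfrac12a^2+5\epsilon^2R^2\\&\le\tilde r_x^2+\tfrac12\nu_x^2+5\epsilon^2R^2.\end{aligned}$$
Taking square roots proves the lemma. ∎

**Lemma 10.** *There is an assignment to the centers $c'$ with cluster sizes exactly $|O_1|,\dots,|O_k|$ whose distance vector satisfies $r'\preceq(\rho+O(\epsilon))r$.*

*Proof.* Extend $\varphi$ to a permutation of $X$ that preserves every cell. If $x\in O_i$ is special, assign $\varphi(x)$ to $c'_i$. If $x$ is ordinary and $\pi(x)=(j,t)$, assign $\varphi(x)$ to $c'_j$. Since $\pi$ preserves the bin counts, all cluster sizes are preserved.

In the second case, Lemma 3 shows that $(j,t)$ is available to $p=\varphi(x)$. By the Cauchy–Schwarz inequality,
$$\|p-c'_j\|\le\|p-c_j\|+a_j/\sqrt2\le\rho D_j(p)\le\rho t.\tag{6}$$

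For ordinary $x$ with $\pi(x)=(j,t)$, put $y_x=y'_x=t$. For special $x$, put $y_x=\tilde r_x$ and $y'_x=\max\{\tilde r_x,\nu_x\}$. By (6) and Lemma 9,
$$r'\preceq\rho y'+3\epsilon\bar R.$$
The ordinary entries of $y$ are a permutation of the numbers $t_{\sigma(x)}(x)$, and these satisfy
$$t_{\sigma(x)}(x)\le(1+\epsilon)\big((1+\epsilon)\tilde r_x+\epsilon\bar R_x\big).$$
So (1) and (3) give $y\preceq(1+O(\epsilon))r$. It remains to prove $y'\preceq(1+\epsilon)y$.

By Lemma 8, special points make up at most a $k/M\le\epsilon/2$ fraction of each cell. Their number is thus at most $\epsilon$ times the number of ordinary points there. If $x$ is special and $p$ is ordinary in the same cell, then $\pi(p)=(j,y_p)$ is available to $x$. Hence $y_p\ge D_j(x)\ge\nu_x$.

Choose $q$ largest entries of $y'$, preferring ordinary points in ties. If a special point $x$ with $y'_x>y_x$ is chosen, then $y'_x=\nu_x$, so all ordinary points of its cell are chosen too. The chosen entries with $y'_x>y_x$ therefore sum to at most $\epsilon$ times the sum of the chosen ordinary entries. This gives $T_q(y')\le(1+\epsilon)T_q(y)$. ∎

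Take an optimal solution as the reference. The assignment in Lemma 10 is then feasible, and Lemmas 1 and 6 yield our main result.

**Theorem 11.** *For every $z\in[1,\infty]$ and all size bounds that admit a solution, Algorithm 1 returns a feasible $(\sqrt{3/2}+\epsilon)$-approximation for the $\ell_z$-norm in time $2^{\mathrm{poly}(k/\epsilon)}n^{O(1)}d$. For any monotone symmetric norm given by a value oracle, it achieves the same ratio in time $2^{\mathrm{poly}(k/\epsilon)}n^{O(1/\epsilon)}d$.*

### 3.3 Small Powers

For small $z$, rare points contribute little to the cost. We combine the step (2) with sampling in the manner of [8, 9], and keep track of the dependence on $z$.

**Theorem 12.** *For $1\le z<\infty$, a feasible $(1+\epsilon)$-approximation for the $\ell_z$-norm can be found with probability at least $2/3$ in time $(k/\epsilon^z)^{O(k/\epsilon^2)}n^{O(1)}d$. For any fixed function $z(n)=o(\log n)$, this is at most $f(k,\epsilon)n^{O(1)}d$ for some $f$.*

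*Proof.* Take an optimal reference solution and a start satisfying (1). Call $p\in X$ *useful for $i$* if $\|p-c_i\|>\|p-o_i\|+\epsilon R_i$. The unit vector from $c_i$ toward such a $p$ has inner product at least $\epsilon R_i$ with $o_i-c_i$. By (2), at most $k/\epsilon^2$ steps of length $\epsilon R_i$ toward useful points can be made in total.

Let $Z_i=\{x:s_x>\epsilon R_i\}$. Call $c$ *final* if, for each $i$, no point of $S$ and at most $\epsilon^{2z}|Z_i|/k$ points of $Z_i$ are useful for $i$.

Suppose that $c$ is final and $x\in O_i$. If $x\notin Z_i$, comparison with its nearest point in $S$ gives $\|x-c_i\|\le r_x+3\epsilon R_i$. The same bound holds if $x$ is not useful for $i$. The remaining points satisfy $\|x-c_i\|\le r_x+R_i$, and the sum of $R_i^z$ over them is at most
$$\sum_i\frac{\epsilon^{2z}}k|Z_i|R_i^z\le\epsilon^z\|s\|_z^z.$$
So the assignment $\sigma$ with centers $c$ costs at most
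$$\|r\|_z+3\epsilon\|\bar R\|_z+\epsilon\|s\|_z\le(1+96\epsilon)\|r\|_z.$$

From each start, perform $k/\epsilon^2$ random steps. In each step, choose $i$ uniformly, and choose $S$ or $Z_i$ with equal probability. Move $c_i$ by $\epsilon R_i$ toward a uniform point of the chosen set, skipping the step if it is undefined. While $c$ is not final, the chosen point is useful with probability at least
$$\frac1{2k}\min\{1/|S|,\ \epsilon^{2z}/k\}.$$
Thus $(k\log n/\epsilon^z)^{O(k/\epsilon^2)}$ repetitions visit a final tuple with probability at least $2/3$. Apply Lemma 1 to all visited tuples and to $S^k$. The powers of $\log n$ are absorbed as in Lemma 6.

Finally, if $z=o(\log n)$, then $\epsilon^{-O(zk/\epsilon^2)}\le n$ once $n$ exceeds a function of $k$ and $\epsilon$. ∎

### 3.4 Hardness Analysis

We reduce from Multicolored Clique, which is W[1]-hard [21]. Its input is a graph with $h$ vertex classes, and the question is whether there is a clique with one vertex in each class. The parameter is $h$. Number the vertices of each class by distinct integers in $[L]$.

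We first apply the usual numerical encoding of vertex–edge incidence. The *items* are the vertices and the edges between different classes. Put $K=h+\binom h2$. Each item receives a nonnegative vector with the following coordinates, and all unspecified entries are zero.

- Each class has a coordinate with target $1$, in which its vertices have entry $1$. Each pair of classes has such a coordinate for the edges between them.
- Each ordered pair $(i,j)$ of distinct classes has two coordinates with targets $(L,L)$. Vertex number $t$ of class $i$ has entries $(t,L-t)$. An edge between classes $i$ and $j$ whose endpoint in class $i$ has number $t$ has entries $(L-t,t)$.

A set of at most $K$ items reaches all targets if and only if it consists of the vertices and edges of a multicolored clique. Indeed, the first coordinates force exactly one item for each class and each pair. The other coordinates force the endpoints to agree.

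Fix an integer $q\ge1$ and make $2qK+1$ copies of each coordinate. Call each copy a *reservoir*. For a reservoir $Z$, let $b(Z)$ be its target and $a(v,Z)$ the entry of item $v$. Put
$$u=\sum_{v,Z}a(v,Z)+\sum_Zb(Z).$$
Take orthonormal vectors $e_v$ for the items and $f_Z$ for the reservoirs. As in [2], we use sums of two such vectors as points.

Reservoir $Z$ has $a(v,Z)$ points at $f_Z+e_v$ for each item $v$. It also has enough *pins*, located at $2f_Z$, to bring its size to $u+b(Z)$. There is at least one pin. Finally, put $Ku-\sum_Zb(Z)$ points at the origin.

Let $k$ be the number of reservoirs plus $K$, and give every cluster capacity $u$. There are exactly $ku$ points, and $k=O(qh^4)$.

**Lemma 13.** *If the clique exists, there is a feasible solution in which every distance is $1$. Otherwise, every feasible solution has a distance greater than $\theta=\sqrt{3/2-1/q}$.*

*Proof.* Given the clique, open a center at every $f_Z$, and at $e_v$ for each of its $K$ items. The item centers together take $b(Z)$ points from each reservoir $Z$ and are filled to capacity from the origin. The other $u$ points of $Z$ go to $f_Z$.

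Conversely, suppose that all distances are at most $\theta$. Two points in one cluster then have squared distance less than $6$. A pin has squared distance at least $6$ from every point of another reservoir. So a cluster that contains a pin meets only one reservoir.

For each reservoir, choose a cluster that contains one of its pins. Call the other $K$ clusters *free*. By the capacity bound, the free clusters together contain at least $b(Z)$ points of each reservoir $Z$.

We claim that each free cluster $C$ has an item $v(C)$ such that, apart from at most $2q$ *exceptional* reservoirs, its points in each reservoir $Z$ all lie at $f_Z+e_{v(C)}$. This is clear if $C$ contains a pin. Otherwise, greedily choose pairs $f_Z+e_v,\ f_{Z'}+e_{v'}$ in $C$ with $Z\ne Z'$ and $v\ne v'$, never reusing a reservoir.

Suppose that we obtain $q$ pairs. These $2q$ points use distinct reservoirs, and no item occurs in more than half of them. Each has squared norm $2$, and their mean has squared norm at most $\frac1{2q}+\frac12$. Their average squared distance to any center is therefore at least $\frac32-\frac1{2q}>\theta^2$, a contradiction.

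So the process uses at most $2q-2$ reservoirs. In the unused reservoirs, the pairs $(Z,v)$ that occur in $C$ form a bipartite graph without two disjoint edges. They therefore all share one reservoir or all share one item. This proves the claim.

Each coordinate has a copy $Z$ that is exceptional for no free cluster. Let $I$ be the set of items $v(C)$. The free clusters contain at most $\sum_{v\in I}a(v,Z)$ points of this copy, so this sum is at least $b(Z)$. Since $|I|\le K$, the clique exists. ∎

**Theorem 14.** *Fix $\epsilon,\alpha>0$, and let $z=\infty$ or $z=z(n)\ge\max\{1,\alpha\log_2n\}$. When $d$ is part of the input, approximating the $\ell_z$-cost within $\sqrt{3/2}-\epsilon$ is W[1]-hard with parameter $k$, even if all capacities equal $n/k$.*

*Proof.* For $z=\infty$, use Lemma 13 with a large constant $q$.

Otherwise, let $n_0$ be the number of points constructed above. Multiply all multiplicities and the capacity by $\lambda=n_0^{\lceil q/\alpha\rceil}$. The new size $n=\lambda n_0$ is polynomial in $n_0$, and $z\ge q\log_2n_0$. If the clique exists, the optimum is at most $n^{1/z}$.

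Suppose that some feasible solution has fewer than $\lambda$ distances above $\theta$. Delete these connections and divide by $\lambda$. This fractionally assigns more than $n_0-1$ points of the original instance within distance $\theta$. By integrality of maximum flow, all $n_0$ points can be assigned within distance $\theta$, so the clique exists.

Hence, without a clique, the optimum is at least $\theta\lambda^{1/z}$. The gap between the two cases is at least $\theta n_0^{-1/z}\ge\theta\,2^{-1/q}$, which tends to $\sqrt{3/2}$ as $q$ grows. ∎

A sufficiently small perturbation makes the points distinct and changes the gap arbitrarily little.

## 4. Conclusion and future work

Unless $\mathrm{FPT}=\mathrm{W}[1]$, the infimum of the FPT approximation ratios for hard-capacitated Euclidean $k$-center is exactly $\sqrt{3/2}$. The same holds for every power $z=\Omega(\log n)$, whether the capacities are uniform or not. Powers $z=o(\log n)$ admit randomized FPT approximation schemes.

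We have not optimized the running time of Algorithm 1, and its exponents are large. It would be interesting to achieve the same ratio in time $k^{O_\epsilon(k)}n^{O(1)}d$. Our algorithm also relies on placing centers freely and on serving every point. It leaves open the thresholds for prescribed candidate centers and for clustering with outliers.
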